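# Mean Square Divergence in Stochastic Approximation Importance Sampling, and Nearly Matching Error Bounds for Capped Weights

Claude

*Autonomous unpublished manuscript*

**Abstract** The adaptive importance sampling algorithm of Ahamed, Borkar and Juneja estimates expected costs of a finite Markov chain using a constant step-size $a$ and sampling weights bounded below by a floor $\delta$. Its limiting mean square error was asserted to be $O(a)$ when $\delta=O(a)$. We show that, on a chain with seven interior states, the second moment of the iterates grows exponentially for all small $a$ and all $\delta\le c\,a\sqrt{\log(1/a)}$. On this chain no choice of floor gives error $O(a^2)$. We then cap the weights at one. If a terminal transition of positive cost is reachable from every interior state, the capped algorithm has error $O(a^2)$ when $\delta$ is a sufficiently large multiple of $a$. This is optimal for the capped algorithm up to one logarithm: on a chain with two interior states, every floor gives error at least of order $a^2/\log(1/a)$.

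## 1 Introduction

This paper asks how accurate the adaptive stochastic approximation (ASA) algorithm of Ahamed, Borkar and Juneja (2006) can be made by tuning its parameters. ASA estimates the expected cost accumulated by a Markov chain before termination, with rare event probabilities as the main application. After each transition it revises one value estimate and one sampling weight. The weights are kept above a floor $\delta$ in order to control the likelihood ratios.

Theorem 2 of that paper asserts that, for a small constant step-size $a$ and $\delta=O(a)$, the iterates have bounded second moments and limiting mean square error $O(a)$. One might hope for much more. The algorithm learns a zero-variance measure, so near the solution the only persistent noise comes from the floor. This suggests an error of order $a\delta$, which could be made arbitrarily small by lowering $\delta$.

The obstacle is that a weight is revised only when its own transition occurs. A small, outdated weight can produce a large jump in an estimate, and that jump can make other weights outdated. We show that this mechanism can sustain itself. Our results are as follows.

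1. **The asserted bound fails.** On a fixed chain with seven interior states, the second moment diverges for all small $a$ and all $\delta\le c\,a\sqrt{\log(1/a)}$. This includes every choice $\delta=O(a)$. Whatever the floor, the error on this chain is at least of order $a^2\sqrt{\log(1/a)}$ (Theorem 1).
2. **A cap gives a better bound than the asserted one.** Suppose that the weights are also bounded above by one, and that every interior state can reach a terminal transition of positive cost. Then the error is $O(a\delta)$ for $\delta\ge Ka$, where $K$ depends on the chain. In particular, $O(a^2)$ is attained (Theorem 3).
3. **The exponent two cannot be improved by tuning the floor.** On a chain with two interior states, with or without the cap, even the mean is unbounded when $a$ is small and $\delta\le a/\log(1/a)$. Every floor gives error at least of order $a^2/\log(1/a)$ (Theorem 2).

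Section 2 gives notation, earlier work and the algorithms. Section 3 constructs the examples, and Section 4 proves the upper bound. Section 5 discusses the scope of the results, and Section 6 concludes.

## 2 Background and the Algorithms

### 2.1 Notation

Let $P=(p_{xy})$ be a transition matrix on a set $S=I\cup T$ of $d$ states. The terminal set $T$ is reachable from every state of the interior set $I$. Let $\tau$ be the hitting time of $T$, let $g\ge0$ be the transition cost, and put
$$J^*(x)=E_x\sum_{k<\tau}g(X_k,X_{k+1}).$$
All value functions vanish on $T$. Where $J^*(x)>0$, the zero-variance probabilities are
$$p^*_{xy}=p_{xy}\,\frac{g(x,y)+J^*(y)}{J^*(x)}.$$

An *edge* is a pair $(x,y)$ with $x\in I$ and $p_{xy}>0$, and $p_{\min}$ is the least probability of an edge. We fix a distribution $\mu$ on $I$ from which every interior state can be reached before $T$. The Euclidean norm is written $\|\cdot\|$.

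### 2.2 Existing results

Algorithms that rebuild the whole change of measure from sufficiently large batches of paths converge exponentially under suitable conditions (Kollman et al. 1999, Meester 2018). They carry no outdated weights. The constant step-size analysis of ASA instead adapts the o.d.e. method of Borkar and Meyn (2000).

Unbounded moments are known elsewhere in stochastic approximation. Srikant and Ying (2019) give a linear recursion whose stationary moments of order much larger than $1/a$ do not exist. Borkar et al. (2021) obtain a divergent second moment using a driving chain with infinitely many states. Our examples concern first and second moments on fixed finite chains. Sampling starts from $P$ itself, and the instability is created by the adaptation.

Recent general theories do not cover this situation. Zhang and Xie (2026) treat constant step-sizes with noise generated independently of the iterates. Singh et al. (2026) allow iterate-dependent sampling and vanishing exploration, but assume decreasing step-sizes, bounded iterates and bounded martingale noise.

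Two devices in Section 4 have precedents. The separation of the error from an averaged noise process follows Tsitsiklis (1994). Lyapunov functions with a term for outdated table entries are used in variance-reduced optimization (Defazio et al. 2014).

### 2.3 The algorithms

Fix $0<a<1$ and $0<\delta\le p_{\min}$. A *configuration* consists of a current state, an estimate $J$ that is positive on $I$, and a weight $w(x,y)$ for each edge. Initially $J_0$ is an arbitrary positive vector, $w_0(x,y)=p_{xy}$, and the state is drawn from $\mu$. Put
$$Z(x)=\sum_y w(x,y),\qquad q(x,y)=w(x,y)/Z(x).$$

At $x\in I$, ASA draws the next state $y$ from $q(x,\cdot)$ and sets
$$J'(x)=(1-a)J(x)+aY,\qquad Y=\frac{p_{xy}}{q(x,y)}\bigl(g(x,y)+J(y)\bigr),\tag{1}$$
$$w'(x,y)=\max\Bigl(\delta,\;p_{xy}\frac{g(x,y)+J'(y)}{J'(x)}\Bigr).\tag{2}$$
All other entries are unchanged. At a terminal state the algorithm *resets*: it draws the next state from $\mu$ and changes nothing else. These are equations (4) and (5) of Ahamed et al., with $w$ in place of their $\tilde p$.

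*Capped ASA* replaces the right side of (2) by its minimum with one. For either algorithm, $J_n$ is the estimate after $n$ steps, $e_n=J_n-J^*$, and
$$\mathcal E(a,\delta)=\limsup_{n\to\infty}E\|e_n\|^2 .$$

## 3 Divergence Analysis

The *$N$-ring*, for $N=2$ or $7$, has $I=\mathbb Z/N\mathbb Z$, $T=\{A,R\}$ and uniform $\mu$. From $i$ the chain moves to $i-1$, $i-2$, $A$ or $R$, each with probability $1/4$. Entering $R$ costs one, and all other transitions are free. Thus $J^*\equiv1/2$ is the probability of hitting $R$ before $A$.

In this section $c$ denotes a positive absolute constant that may change from line to line. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $a\to0$, uniformly in all other quantities.

We first show that a large floor is costly.

**Lemma 1** On either ring, both algorithms satisfy $\mathcal E(a,\delta)\ge a\delta/768$.

**Proof** We may assume $\mathcal E\le1/256$. Call a step from an interior state *heavy* if some weight at that state exceeds one, and *light* otherwise.

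A heavy step crosses an edge of weight above one with probability at least $1/4$. If $\|e_{n+1}\|\le1/4$, the weight assigned at step $n$ is at most one. The expected change in the number of weights above one is therefore at most
$$16E\|e_{n+1}\|^2-\tfrac14P(\text{step $n$ is heavy}).$$
Since that number is bounded, heavy steps have expected long-run frequency at most $64\mathcal E\le1/4$. Resets have frequency at most $1/2$, so light steps have expected long-run frequency at least $1/4$.

At a light step, $Y=0$ with conditional probability at least $\delta/4$, while its conditional mean is at least $1/4$. Its conditional variance is thus at least $\delta/64$. Expanding the square in (1) gives
$$E\|e_{n+1}\|^2-E\|e_n\|^2\ge-3aE\|e_n\|^2+\frac{a^2\delta}{64}P(\text{step $n$ is light}).$$
Averaging over $n$ yields $3a\mathcal E\ge a^2\delta/256$. □

### 3.1 Steering the algorithm

Every finite path has positive probability, so we may use any such path to prepare a configuration. Write $\Rightarrow x$ for a reset to $x$, including the initial draw. For small $a$, four moves are available on either ring.

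* **(S1)** The path $\Rightarrow x\to A$ multiplies $J(x)$ by $1-a$ and sets $w(x,A)=\delta$. Repeating it lowers $J(x)$ as far as desired.
* **(S2)** Let $(x,y)$ be an edge between distinct interior states. Lower $J(y)$ sufficiently and follow $\Rightarrow x\to y\to A$. This sets $w(x,y)=\delta$.
* **(S3)** If that edge has a largest weight at $x$, lower $J(x)$ instead and follow the same path. As $J(x)\to0$, the ratio in (2) tends to $q(x,y)/a\ge1/(4a)$. We can therefore obtain $w(x,y)\ge1/(5a)$, or $w(x,y)=1$ with the cap.
* **(S4)** Suppose the weights at $x$ other than $w(x,R)$ sum to $z\ge5/4$. Repeating $\Rightarrow x\to R$ eventually gives $J(x)\ge z/(5\delta)$ and $w(x,R)=\delta$.

To verify (S4), note that from the second repetition onward,
$$J'(x)\ge(1-a)J(x)+az\min\bigl(J(x),1/(4\delta)\bigr).$$
The right side is an increasing map whose iterates, from any positive point, converge to $z/(4\delta)$.

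### 3.2 The original algorithm

**Theorem 1** There are absolute constants $c_0,a_0>0$ such that ASA on the 7-ring has the following properties for all $a\le a_0$ and all positive $J_0$.

1. If $\delta\le c_0a\sqrt{\log(1/a)}$, then $E\|J_n\|^2$ tends to infinity at an exponential rate.
2. For every $\delta\in(0,1/4]$, we have $\mathcal E(a,\delta)\ge(c_0/768)\,a^2\sqrt{\log(1/a)}$.

**Proof** The second claim follows from the first and Lemma 1. For the first, we construct a configuration that reproduces itself, rotated and magnified. Put $H=a^{-1/10}$. For small $a$ we have $\delta\le aH$.

We often use the following fact. An edge $(x,y)$ with $y\in I$ that has a largest weight at $x$ is chosen with probability at least $1/4$, and crossing it gives
$$J'(x)=(1-a)J(x)+a\theta J(y),\qquad 1/4\le\theta\le1.\tag{3}$$

*Step 1: ready configurations.* Mark the edges
$$0\to6,\quad1\to0,\quad2\to1,\quad3\to1,\quad4\to3,\quad5\to4,\quad6\to4.$$
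A configuration is *ready*, with *height* $M=J(0)$, if the current state is terminal, all unmarked edges have weight $\delta$, and
$$\begin{gathered}
w(6,4)\le25\delta,\qquad w(5,4)\ge1,\\
\max(1/\delta,\ \delta M/H)\le J(6)\le H^2\delta M,\\
J(4)\le25\delta J(6),\qquad J(5)\le aH^2J(4),\\
J(1),J(2),J(3)\le a^2M/H.
\end{gathered}\tag{4}$$

Such a configuration can be reached. Apply (S1) at each state, (S2) to each unmarked interior edge, (S3) to each marked edge, and (S4) at each state, in that order. Now $Z(x)\ge1/(5a)$ and $J(x)\ge1/(25a\delta)$ for all $x\in I$. The path $\Rightarrow0\to5\to A$ then gives $J(0)\ge1/(500a\delta^2)$.

Next apply (S2) to $(0,5)$ and $(6,4)$. Use (S1) to place $J(6)$ in $[1/\delta,2/\delta]$ and $J(0)$ in $[1/\delta^2,2/\delta^2]$. Finally lower the remaining values until (4) holds.

*Step 2: a stage.* Abbreviate $0\to6\to A$ by $\mathrm{out}$. From a ready configuration, a successful *stage* has three parts.

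The *opening* is the concatenation of the paths

(i) $\Rightarrow1\to\mathrm{out}$,

(ii) $\Rightarrow2\to1\to\mathrm{out}$,

(iii) $\Rightarrow2\to\mathrm{out}$,

(iv) $\Rightarrow2\to1\to\mathrm{out}$,

(v) $\Rightarrow3\to1\to\mathrm{out}$,

(vi) $\Rightarrow4\to3$.

The step $2\to0$ in (iii) is the *first jump*.

After the opening, call a step *quiet* if it is a reset, crosses a marked edge, or leaves one of the states $0,2,6$. Put $L=\lfloor\sqrt H\rfloor$ if $\delta\ge a/H$, and $L=1$ otherwise. The *wait* consists of at most $H$ quiet steps and ends at the $t$-th visit to state 3, for some $t\le L$. The arrival in (vi) counts as the first visit, so the wait is empty when $L=1$.

The *closing* is
$$3\to2\to A\Rightarrow3\to1\to\mathrm{out}.$$
Its first step is the *second jump*.

*Step 3: values during a stage.* A stage has at most $2H$ steps, so no value loses more than a factor $1-o(1)$ during it. The following statements hold throughout the opening and, when $\delta\ge a/H$, along any $H$ subsequent quiet steps.

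**(a)** Each step from 0 or 6, and each step from 2 after the first jump, multiplies the value of its source by a factor in $[1-a,1]$. It assigns weight $\delta$ to the crossed edge, with three exceptions, for which
$$w(0,6)\le H^2\delta,\qquad w(6,4)\le25\delta,\qquad w(2,0)\le25\delta.$$

**(b)** After the first crossing of $1\to0$, we have $aM/5\le J(1)=O(aHM)$ and $w(1,0)\ge c/(aH)$.

**(c)** Just before the first jump, $1/(5a)\le Z(2)\le2/a$. After it, $M/(21\delta)\le J(2)\le M/\delta$ and $w(2,0)\le25\delta$.

**(d)** After the $t$-th crossing of $3\to1$, we have $1/(5at)\le w(3,1)\le1/a$ and $ca^2M\le J(3)=O(a^2H^2M)$.

**(e)** $J(4)\le26\delta J(6)+O(a^3H^3M)$ and $J(5)=O(aH^2)J(4)$.

We prove these together by induction on the number of steps. States $1,3,4,5$ are left only along marked edges, to which (3) applies. Summing the increments in (3) gives (b), (e) and the bounds on $J(3)$.

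The initial value of $J(3)$ is $o(a^2M)$, which is negligible compared with $aJ(1)$. Hence, at the $t$-th crossing of $3\to1$,
$$aJ(1)/4\le J'(3)\le(1+o(1))\,taJ(1).$$
Substitution in (2) completes (d). The same calculation for $2\to1$ in (ii) bounds $Z(2)$. The first jump adds $aZ(2)J(0)/(4\delta)$ to a value of size $O(a^2M)$, which gives the rest of (c).

It remains to check (a). If $\delta<a/H$, no edge into 4 or 5 is crossed. If $\delta\ge a/H$, then (4) gives $a^3H^3M=O(aH^6)\,\delta J(6)$, so (e) implies
$$J(4)\le27\delta J(6),\qquad J(5)=o(\delta J(6)).\tag{5}$$
In both cases $1\le(1+o(1))\delta J(6)$ and $J(6)\le J(0)$. After the first jump, also $J(0)\le21\delta J(2)$ and $J(1)=o(\delta J(2))$. Thus, for the steps in (a), the ratio $(g(x,y)+J(y))/J(x)$ is at most

* $2H^2\delta$ on $0\to6$,
* $27\delta$ on $6\to4$ and $2\to0$,
* $2\delta$ on every other edge.

The likelihood ratio is at most one at the first crossing of $0\to6$ and at the crossing of $2\to1$ in (iv), by (3). At all other steps in (a), the weights at the source lie in $[\delta,H^2\delta]$, so the likelihood ratio is at most $H^2$. Therefore $Y=O(H^4\delta)J(x)=o(J(x))$. Equations (1) and (2) now give (a).

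*Step 4: a successful stage ends in a ready configuration.* Suppose the second jump occurs at visit $t$. The edge $3\to1$ has then been crossed $t$ times, so $1/(5at)\le Z(3)\le2/a$. The jump gives
$$J'(3)=(1-a)J(3)+\frac{aZ(3)}{4\delta}J(2)\tag{6}$$
and $w(3,2)\le5L\delta$. The edge $3\to1$ still has the largest weight at 3. Crossing it in the closing restores its weight to $\delta$, because $J(1)=o(\delta J(3))$. The other closing steps obey (a) and (b). The final value $M'=J(3)$ satisfies
$$\frac1{21L\delta}\le\frac{M'}{J(2)}\le\frac1\delta.\tag{7}$$

The only edges whose weights may now differ from $\delta$ are
$$3\to2,\quad4\to3,\quad5\to4,\quad6\to4,\quad0\to6,\quad1\to0,\quad2\to0.$$
Relabel each state $i$ as $i-3$. This preserves the chain and turns these edges into the marked ones.

The first three lines of (4) follow from (b), (c) and (7). For the last line, the old states $4,5,6$ have values $O(aH^3M)$, whereas
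$$a^2M'/H\ge\frac{ca^2M}{HL\delta^2}\ge cM/H^4.$$
Since $aH^7\to0$, the new configuration is ready with height $M'$.

*Step 5: the gain in second moment.* The first jump has probability $\delta/Z(2)\ge a\delta/2$. Apart from the two jumps, every step of the opening and closing has probability at least $1/28$.

Suppose $L>1$. During the wait, the marked edges at $1,3,5$ have weight at least one, by (4), (b), (d) and (e). By (4), (5) and (d),
$$w(4,3)\ge\frac{ca^2M}{H^2\delta^2M}\ge cH^{-4}.$$
The probability of a nonquiet step within $H$ steps is therefore $O(\delta H^5)=o(1)$.

From every state, a quiet path of between one and five steps reaches 3 with probability at least $4^{-5}$. Indeed, one can use a reset or a final segment of
$$3\to1\to0\to6\to4\to3,\qquad 2\to0\to6\to4\to3,\qquad 5\to4\to3.$$
So the time of the $L$-th visit, stopped at $H$ or at the first nonquiet step, has mean $O(L)$. By Markov's inequality, with probability $1-o(1)$ the $L$-th visit occurs within $H$ steps, all quiet. For $L=1$ this is trivial.

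At visit $t$, the probability of the second jump times the square of the multiplier in (6) is
$$\frac{\delta}{Z(3)}\Bigl(\frac{aZ(3)}{4\delta}\Bigr)^2\ge\frac{a}{80\,\delta t}.$$
Different values of $t$ give disjoint events. Including the first jump, we obtain
$$E\bigl[(M'/M)^2;\ \text{success}\bigr]\ge c\Bigl(\frac a\delta\Bigr)^2\sum_{t=1}^L\frac1t.\tag{8}$$
For $\delta<a/H$ this is at least $cH^2$. Otherwise it is at least $c(a/\delta)^2\log(1/a)$. Choose $c_0$ and $a_0$ so that it is at least 3 in both cases.

*Step 6: iteration.* Let $n_0$ be the length of the path in Step 1, and put $k=\lfloor(n-n_0)/(2H)\rfloor$. Suppose that path is followed by $k$ successful stages, ending at height $M_k$. Then $\|J_n\|\ge(1-a)^{n-n_0}M_k$. By (8) and the Markov property of the configuration,
$$E\|J_n\|^2\ge b\,3^k(1-a)^{4H(k+1)}$$
for some $b>0$ independent of $n$. For small $a$ we have $(1-a)^{4H}\ge2/3$, which proves the claim. □

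### 3.3 A lower bound that survives the cap

The preceding construction uses weights of order $1/a$. The next one works with weights at most one.

**Theorem 2** There is an absolute constant $a_0>0$ such that both ASA and capped ASA on the 2-ring have the following properties for all $a\le a_0$ and all positive $J_0$.

1. If $\delta\le a/\log(1/a)$, then $\limsup_nE\|J_n\|=\infty$.
2. For every $\delta\in(0,1/4]$, we have $\mathcal E(a,\delta)\ge a^2/(768\log(1/a))$.

**Proof** By Lemma 1, only the first claim needs proof. Each interior state has a loop, whose weight remains $1/4$ by (2).

Call a configuration ready, with height $M$, if the current state $x$ is interior, the other interior state $y$ has $J(y)=M\ge J(x)$, and all edges other than loops have weight $\delta$. To reach one, apply (S3) to both edges between the interior states, (S4) at both states, and (S2) to both edges. Then reset to a state of smaller value.

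In what follows all weight totals are at most $1/2$. A loop multiplies the value of its state by $1-a+aZ$, which lies in $[1-a,1-a/2]$. A successful stage has three parts.

(i) *Make at most $1/\delta$ loops at $x$, then move to $y$.* This has probability at least $c$. By (1) and (2), it gives
$$\frac{aM}{16\delta}\le J(x)\le\frac{aM}{4\delta},\qquad \frac\delta a\le w(x,y)\le\frac{4\delta}a.$$

(ii) *Make between $s$ and $s+1/\delta$ loops at $y$, where $s=\lceil(4/a)\log(1/a)\rceil$, then follow $y\to A\Rightarrow x$.* Since $\delta s\le5$, this has probability at least $c(1-12\delta)^s\ge c$. It leaves $J(y)\le a^2M$.

(iii) *Make at most $1/a$ loops at $x$, then move to $y$.* This has probability at least $c\min(1,\delta/a^2)$. It leaves $J(x)\ge aM/(64\delta)$ and hence $w(x,y)=\delta$.

The configuration is ready again, with the two states exchanged and height $M'=J(x)$. For small $a$,
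$$E[M'/M;\ \text{success}]\ge c\min(a/\delta,1/a)\ge c\log(1/a)\ge2.$$
The length of a stage is at most some $B=B(a,\delta)$. Hence $\sum_{n\le n_0+kB}E\|J_n\|\ge b\,2^k$ for some $n_0$, some $b>0$ and all $k$. The terms of this sum cannot remain bounded. □

## 4 Convergence Analysis of the Capped Algorithm

We assume the following condition, which is the finite-state form of Assumption 2 in Meester (2018).

**(A)** From every interior state, an edge into $T$ with positive cost can be reached.

It holds for hitting probabilities that are positive on $I$, for mean hitting times, and for both rings. Call an edge *null* if it enters $T$ at zero cost, and *active* otherwise. Under (A), $J^*>0$ on $I$, and $p^*$ is positive exactly on the active edges.

Put $\hat w=\max(\delta,p^*)$ on the edges. Let $\hat P$ and $P_n$ be the matrices obtained by normalizing the rows of $\hat w$ and $w_n$.

**Theorem 3** Under (A), there are constants $K,C$, depending only on $(P,g,\mu)$, such that whenever $Ka\le\delta\le p_{\min}$, capped ASA satisfies, for every positive $J_0$,
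$$\limsup_{n\to\infty}E\bigl[\|J_n-J^*\|^2+\|P_n-\hat P\|^2\bigr]\le Ca\delta.$$
In particular, $\delta=Ka$ gives error $O(a^2)$.

The proof has three parts: a crude bound on a high moment, localization near $J^*$, and a local variance estimate. Constants may now depend on $(P,g,\mu)$. Since $a\le1/K$, taking $K$ large also makes $a$ small.

Let $v(x)=E_x\tau$ and $\alpha=1-1/\max v$. Then
$$\sum_{y\in I}p_{xy}v(y)=v(x)-1\le\alpha v(x).\tag{9}$$

Choose $\ell$ so that from every state there are two paths of at most $\ell$ steps, resets allowed, as follows. The first crosses every edge. The second crosses every active edge and no null edge; it exists by (A).

Call a time interval a *cover* if every edge is crossed during it. The cap gives $q\ge\delta/d$ on every edge. For large $K$, any $\ell$ consecutive steps therefore form a cover with conditional probability at least $a^\ell$.

### 4.1 A global moment bound

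**Lemma 2** For every sufficiently large integer $r$ there are $K_r,C_r$ such that, if $\delta\ge K_ra$, capped ASA satisfies
$$\limsup_nE\|J_n\|^r\le C_ra^{-\ell}.$$

**Proof** Put $u=J/v$ on $I$ and $u=0$ on $T$. Set
$$\varepsilon=a/\delta,\qquad\kappa=p_{\min}/\max v,\qquad\beta=(1+\alpha)/2,\qquad\lambda=\beta^{-1/2}.$$
Take $r\ge4$ with $\beta^{r/2}\le\kappa/(4d)$, and let $B=(1-1/\lambda)^{-r}$. For a configuration with current state $x$, define
$$V=\sum_{z\in I}u(z)^r-\frac a2u(x)^r+B\varepsilon\Psi,$$
$$\Psi=\sum_{\text{edges }(z,y)}\mathbf 1\{w(z,y)<\kappa\}\,\bigl(u(y)-u(z)\bigr)_+^r.$$
The sum $\Psi$ records edges that point to a larger value but still have a small weight. For $\varepsilon\le1$, we have $\frac12\max u^r\le V\le C_r\max u^r$. A reset does not increase $V$.

Consider a step from $x\in I$, with all expectations conditional on the past. Let $s=u(x)$. Let $m$ be the largest value of $u$ at a successor of $x$, and let $y^*$ attain it. Put $\sigma=1+\max(s,m)$. By (1) and (9), the increment $\Delta$ of $u(x)$ satisfies
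$$E\Delta\le a(\alpha m+C-s),\qquad E|\Delta|\le Ca\sigma,\qquad|\Delta|\le C\varepsilon\sigma.$$
Take $\varepsilon$ small enough that $|\Delta|\le\sigma$. Taylor's formula, convexity and the bound $(\alpha m+C)^r\le\beta^rm^r+C_r$ give
$$E(s+\Delta)^r-s^r\le a(\beta^rm^r-s^r)+C_ra(1+\varepsilon\sigma^r).\tag{10}$$

After an edge $(x,y)$ is crossed, its term in $\Psi$ vanishes: if $u'(y)>u'(x)$, its new weight is at least $\kappa$. The other terms of $\Psi$ increase by at most $C_r\sigma^{r-1}|\Delta|$ in total. They contribute at most $C_ra\varepsilon\sigma^r$ to the drift of $V$. The middle term of $V$ changes by $\frac a2(s^r-u'(y)^r)$.

Suppose $m>\lambda s$, so that $y^*\ne x$. There are two cases.

* If $w(x,y^*)\ge\kappa$, then $y^*$ is chosen with probability at least $\kappa/d$. The quantity $-\frac a2u'(y)^r$ has mean at most $-a\kappa m^r/(2d)$.
* If $w(x,y^*)<\kappa$, the term of this edge in $\Psi$ is removed with probability at least $\delta/d$. This contributes at most $-B\varepsilon(\delta/d)(m-s)^r\le-am^r/d$.

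Combining these estimates with (10), we have in all cases
$$EV'-V\le a\Bigl[\beta^rm^r-\frac{s^r}2-\mathbf 1\{m>\lambda s\}\frac{\kappa m^r}{2d}\Bigr]+C_ra(1+\varepsilon\sigma^r).$$
The bracket is at most $-s^r/4$ when $m\le\lambda s$, and at most $-\kappa m^r/(4d)$ otherwise. It is thus at most $-c_r\max(s,m)^r$. For sufficiently small $\varepsilon$,
$$EV'-V\le-c_ra\,u(x)^r+C_ra.$$

A state that maximizes $u$ at time $n$ is updated in the next $\ell$ steps with probability at least $a^\ell$. Its value is unchanged until its first update. Taking unconditional expectations, we get
$$EV_{n+\ell}\le(1-c_ra^{\ell+1})EV_n+C_ra,$$
and the lemma follows. □

### 4.2 Localization

Write $\|z\|_v=\max_{x\in I}|z(x)|/v(x)$. Start a vector $\eta$ at zero at any fixed time. Whenever $x$ is updated, set
$$\eta'(x)=(1-a)\eta(x)+a\xi,$$
where $\xi$ is $Y$ minus its conditional mean. By (9), the difference $f=e-\eta$ satisfies
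$$\frac{|f'(x)|}{v(x)}\le(1-a)\frac{|f(x)|}{v(x)}+a\alpha\bigl(\|f\|_v+\|\eta\|_v\bigr).\tag{11}$$

For an interval $[j,k)$, put $\rho=1-a(1-\alpha)$ if every interior state is updated in it, and $\rho=1$ otherwise. Then
$$\|f_k\|_v\le\rho\|f_j\|_v+a\sum_{j\le i<k}\|\eta_i\|_v.\tag{12}$$
If $\|\eta_i\|_v\le(1-\alpha)b$ throughout the interval, then also
$$(\|f_k\|_v-b)_+\le\rho\,(\|f_j\|_v-b)_+.\tag{13}$$
Both follow from (11) by induction. All coordinates obey the bound with factor one, and each coordinate obeys it with factor $1-a(1-\alpha)$ from its first update onward.

Call a configuration *local* if $\|e\|\le1$, $w\ge p^*/2$ on active edges, and $w=\delta$ on null edges.

**Lemma 3** Assume (A). If $K$ is large and $\delta\ge Ka$, then for all large $n$, with probability at least $1-Ca^{\ell+4}$, the configuration of capped ASA is local at every time in $[n-\lceil a^{-2}\rceil,n]$.

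**Proof** Put
$$\gamma=\frac1{10(3d+2)},\qquad \nu=\Bigl\lceil\frac\gamma a\log\frac1a\Bigr\rceil.$$
Consider a window of $d+3$ blocks ending at $n$, each of length $\lceil a^{-\ell-3}\rceil$. Outside an event of probability $O(a^{\ell+4})$, the following hold within the window.

1. *$\|J_k\|\le a^{-\gamma}$ at all times.* Apply Lemma 2 with $\gamma r\ge3\ell+7$, Markov's inequality and a union bound.

2. *Every interval of length $\lceil a^{-\ell-1}\rceil$ is a cover.* Each fails with probability at most $e^{-c/a}$. In particular, each block contains at least $a^{-2}/2\ge\nu$ disjoint covers.

3. *For each edge $(x,y)$, the sum of $\mathbf 1\{x\to y\}/q(x,y)$ over any $\nu$ consecutive updates of $x$ is at least $\nu/4$.* To see this, put $\theta=\delta/d\le q(x,y)$. Each summand $\zeta$ satisfies, conditionally on the past,
$$Ee^{-\theta\zeta}=1-q(1-e^{-\theta/q})\le e^{-\theta/2}.$$
A given sum is therefore too small with probability at most $e^{-\theta\nu/4}\le a^{K\gamma/(4d)}$. A union bound suffices when $K$ is large.

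Assume these three properties. Suppose $x$ has a path of $j$ edges ending with a terminal edge of positive cost. We claim that $J(x)\ge a^{3\gamma j}$ from the end of block $j$ to the end of the window.

By induction on $j$, the first edge $(x,y)$ of the path satisfies $p_{xy}(g(x,y)+J(y))\ge a^{\gamma+3\gamma(j-1)}$ from the start of block $j$. Retaining only this edge's contribution to the last $\nu$ updates of $x$ gives
$$J(x)\ge a(1-a)^\nu\,\frac\nu4\,a^{\gamma+3\gamma(j-1)}\ge a^{3\gamma j}.$$

By (A), all interior values are thus at least $a^{3\gamma d}$ after block $d$. After block $d+1$, all active weights are at least $ca^{(3d+1)\gamma}$. From then on, every possible value of $Y$ is at most $Ca^{-(3d+2)\gamma}=Ca^{-1/10}$.

Start $\eta$ at the beginning of block $d+2$. Replace $\xi$ by zero at any step where this bound on the possible values of $Y$ fails. That condition is known before the step, so the modified variables are bounded martingale differences on the whole probability space.

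After any given number of updates of $x$, the modified $\eta(x)$ is a weighted sum of these variables. Its coefficients $a(1-a)^i$ have squares summing to at most $a$. The Azuma–Hoeffding inequality bounds the probability that $|\eta(x)|>a^{1/4}$ by $2\exp(-ca^{-3/10})$. A union bound makes these events negligible. Under properties 1–3, the modification has no effect.

Apply (13) to the covers in block $d+2$. This gives $\|e\|\le Ca^{1/4}$ throughout the last block. After the first cover in that block, all active weights are at least $p^*/2$ and all null weights equal $\delta$. That cover ends before time $n-\lceil a^{-2}\rceil$. □

### 4.3 The local estimate

**Proof of Theorem 3** Consider an auxiliary capped algorithm in which the floor on each edge is $\max(\delta,p^*/2)$. Start it at time zero from a local configuration, with $\eta_0=0$. Write
$$D_k=E\|e_k\|^2,\qquad U_k=E\|w_k-\hat w\|^2,\qquad X_k=E\|\eta_k\|^2.$$
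Every active edge now has sampling probability at least $c$. Hence, in any $\ell$ steps, all active edges are crossed with conditional probability at least $c$. On that event every interior state is updated.

A newly assigned weight differs from $\hat w$ by at most $C\|e'\|$. For small $\|e'\|$ this follows from Lipschitz continuity, and otherwise it holds because both weights lie in $[0,1]$. Null weights remain equal to $\delta$. Decomposing according to the last crossing of each active edge gives
$$U_k\le Ce^{-ck}+C\sum_{j\le k}e^{-c(k-j)}D_j.\tag{14}$$

Null edges have total sampling probability $O(\delta)$ and give $Y=0$. On an active edge out of $x$, we would have $Y=J^*(x)$ if $J=J^*$ and $w=p^*$. Since active weights lie in $[p^*/2,1]$,
$$|Y-J^*(x)|\le C\bigl(\|e\|+\|w-\hat w\|+\delta\bigr).$$
The noise at step $j$ therefore has second moment at most $C(\delta+D_j+U_j)$.

An update of $x$ multiplies $\eta(x)^2$ by $(1-a)^2$ in conditional mean and adds $a^2$ times the noise variance. Such an update occurs with probability at least $c$ in each group of $\ell$ steps. Iteration gives
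$$X_k\le Ca^2\sum_{j<k}e^{-ca(k-j)}(\delta+D_j+U_j).\tag{15}$$

Next square (12) over $\ell$ steps. Use $(s+t)^2\le(1+\theta a)s^2+(1+1/(\theta a))t^2$ with a small constant $\theta$ to get
$$E\|f_{j+\ell}\|_v^2\le(1-ca)E\|f_j\|_v^2+Ca\sum_{j\le i<j+\ell}X_i.$$
Since $e=f+\eta$, it follows that
$$D_k\le Ce^{-cak}+CX_k+Ca\sum_{j<k}e^{-ca(k-j)}X_j.\tag{16}$$

Fix a common $c$ in (14)–(16) and put $\phi_k=a\delta+e^{-cak/2}$. Then $\phi_j\le e^{ca(k-j)/2}\phi_k$ for $j\le k$. Let $\bar D,\bar U,\bar X$ be the maxima of $D_k/\phi_k$, $U_k/\phi_k$ and $X_k/\phi_k$ over an arbitrary finite horizon. The three inequalities imply
$$\bar U\le C+C\bar D,\qquad\bar X\le C+Ca(\bar D+\bar U),\qquad\bar D\le C+C\bar X.$$
For small $a$, all three maxima are bounded by a constant. At $k=\lceil a^{-2}\rceil$ we conclude that
$$D_k+U_k\le Ca\delta.\tag{17}$$

Return to capped ASA. If its configuration at time $n-\lceil a^{-2}\rceil$ is local, start the auxiliary algorithm there with the same random numbers. The two processes coincide up to time $n$ on the event of Lemma 3. So (17) bounds the contribution of that event to $E[\|e_n\|^2+\|w_n-\hat w\|^2]$.

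By Lemma 2, Lemma 3 and the Cauchy–Schwarz inequality, for large $n$ its complement contributes at most
$$C\bigl(a^{-\ell}a^{\ell+4}\bigr)^{1/2}=Ca^2\le Ca\delta.$$
Finally, the rows of $\hat w$ sum to at least one, so $\|P_n-\hat P\|\le C\|w_n-\hat w\|$. □

## 5 Discussion

1. **The gap in the earlier argument:** The o.d.e. argument requires the step-size to be small relative to a bound on the noise. That bound depends on $a$ when $\delta=O(a)$. Moreover, an uncapped weight can be of order $1/a$, so normalization can push another sampling probability down to order $a\delta$. Theorem 1 uses this second effect, and its harmonic sum allows divergence even when $\delta/a$ tends slowly to infinity.

2. **The effect of the cap:** On the 7-ring, capped ASA with $\delta=Ka$ has error of exact order $a^2$, by Lemma 1 and Theorem 3. Uncapped ASA is worse by an unbounded factor as $a\to0$, however its floor is chosen. The cap costs one comparison per step. It acts on the weights, so the likelihood ratio in (1) remains exact.

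3. **The meaning of divergence:** Theorems 1 and 2 concern moments, and the paths that drive them are rare. We do not claim almost sure divergence. The results are compatible with the good simulation performance reported by Ahamed et al., and they do not address decreasing step-sizes.

4. **Other variants:** We have analysed the recursion (1)–(2), which stores unnormalized weights. Ahamed et al. also sketch a constant-time implementation that renormalizes the stored row after each update. That is a different recursion and is not covered here. Our lower bounds also do not cover variants that delete null edges or recompute an entire row at each visit.

## 6 Conclusion

With a floor of order $a$, ASA need not have bounded second moments. Under (A), capping its weights permits a limiting mean square error of $O(a^2)$, and no choice of floor improves this on all chains by more than a logarithmic factor. Two questions remain: whether that logarithm can be removed, and how large the floor must be to guarantee mean square stability without the cap.
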